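\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{An Elementary Regret Analysis for Reinforcement Learning\\
with Lipschitz Dynamic Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the worst-case regret bound of Liang and Luo for
episodic Markov decision processes with Lipschitz dynamic risk measures. The
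proof treats their two algorithms together, and the only tail bounds it uses
are Hoeffding's inequality for coin tosses and Markov's inequality. It needs
no Dvoretzky--Kiefer--Wolfowitz inequality, optimal transport or Azuma
inequality. It also gives a stronger result: the product of Lipschitz
constants in the bound is replaced by its square root. We run the bonus-based
algorithm with the usual truncation of its value estimates. The original proof
uses this truncation implicitly, and we show that the theorem is false without
it.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) usually judges a policy by its mean return.
Risk-sensitive RL (RSRL) replaces the mean by a risk measure, so that rare
outcomes can weigh more than their probability suggests. A \emph{dynamic risk
measure} (DRM) makes this replacement at every step of the Bellman recursion,
which keeps dynamic programming available \citep{rusz}.

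\citet{LL} studied tabular episodic Markov decision processes (MDPs) in which
the risk measure at step $h$ is Lipschitz, with constant $L_{\infty,h}$ in the
supremum distance and $L_{1,h}$ in the Wasserstein distance. They proposed the
algorithms \texttt{UCBVI-DRM} and \texttt{OVI-DRM}. For $S$ states, $A$
actions, horizon $H$ and $K$ episodes, their main theorem (Theorem~1 there)
states that with high probability both satisfy
\begin{equation}\label{eq:LL}
\Reg(K)\le\tilde{\mathcal O}\Big(\sum_{h=1}^{H-1}L_{\infty,h}\tilde L_{1,h-1}
\sqrt{S^2AK}\Big),\qquad \tilde L_{1,t}\triangleq\prod_{i=1}^{t}L_{1,i}.
\end{equation}

Their proof has three stages. The Dvoretzky--Kiefer--Wolfowitz (DKW)
inequality, with the sharp constant of \citet{massart}, makes the value
estimates optimistic. A transport inequality carries the estimation error along
the observed trajectory. The resulting sum is then split into a part bounded by
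a pigeonhole argument and a part bounded by the Azuma--Hoeffding inequality.

We keep the plan of bounding the regret through optimistic estimates, but make
each stage elementary. First, exact optimism is more than the theorem needs. An
error of order $S/\sqrt K$ per episode is affordable, and once it is allowed, a
plain union bound does the work of the DKW inequality. Second, it is enough to
compare value functions that are ordered pointwise, and for these the
Wasserstein distance is a difference of means. Third, we average over the
trajectory, so the recursion has no noise term. What remains depends only on
the visit counts, and Markov's inequality applied to their product bounds it.

Our contributions are the following.

\textbf{1.} We prove \eqref{eq:LL} for both algorithms by one self-contained
argument, given in full in Section~\ref{sec:pf}.

\textbf{2.} The same argument replaces $\tilde L_{1,h-1}$ by its square root,
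with an explicit constant. This closes the gap that \citet{LL} point out
between their bound and the bounds for particular concave risk measures.

\textbf{3.} The pseudocode of \texttt{UCBVI-DRM} omits the truncation that its
analysis relies on. We show that the regret can be linear without it.

\subsection{Related Work}
\paragraph{Regret bounds for RSRL with DRMs.}
The closest work is \citet{LL}, whose proof is the only one we know for general
Lipschitz DRMs. We refer throughout to its arXiv version. The setting, the
algorithms and the splitting of the one-step error between the two Lipschitz
conditions are theirs. \citet{du} and \citet{xu} obtain the square-root
dependence for conditional value at risk (CVaR) and for concave optimized
certainty equivalents (OCE), respectively. Both linearize the risk measure by a
change of measure. \citet{chen} extend the CVaR analysis to function
approximation and, as we do, sum squared confidence widths. \citet{rz} treat a
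different model, with features and mini-batch coherent risk measures.

\paragraph{Techniques from risk-neutral learning.}
The optimistic regret decomposition is standard \citep{azar}, and so is the
union bound over subsets of states \citep{weissman}. Approximate optimism is
used for other purposes by \citet{dong} and \citet{lee}. Our product of counts
is the tabular case of the determinant potential for linear bandits
\citep{abbasi}. The use of an exponential supermartingale to compare expected
and actual visits is in the spirit of \citet{dann}.

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} describes the
algorithms. The theorem is stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:pf}, and Section~\ref{sec:con} concludes.
Appendix~\ref{app:trunc}, which the proof does not use, contains the example on
truncation.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notations.}
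Let $[n]=\{1,\dots,n\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. The symbol
$\tilde{\mathcal O}$ hides logarithmic factors, and an empty product equals
$1$. For a probability mass function (PMF) $P$ on a finite set $\cS$ and a
function $V$ on $\cS$, we write $P(B)$ for the mass of $B\subseteq\cS$, $P[V]$
for the mean of $V$, and $(V,P)$ for the distribution of $V$ under $P$. The set
of distributions on $[a,b]$ is $\sD([a,b])$. A distribution is identified with
its cumulative distribution function.

\paragraph{Static risk measure.}
A risk measure $\rho$ assigns a real number to each distribution with bounded
support. As in \citet{LL}, it is \emph{monotone}, meaning that
$\rho(F)\ge\rho(G)$ if $F(x)\le G(x)$ for all $x$. It is also
\emph{translation-invariant}, so that $\rho(V+t,P)=\rho(V,P)+t$ for every
constant $t$.

\paragraph{Lipschitz continuity.}
Put $\norm{F-G}_\infty=\sup_x\abs{F(x)-G(x)}$ and
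$\norm{F-G}_1=\int\abs{F(x)-G(x)}\,dx$. For $p\in\{1,\infty\}$, a number $L$ is
a $\norm{\cdot}_p$-Lipschitz constant of $\rho$ on $[a,b]$ if
$\abs{\rho(F)-\rho(G)}\le L\norm{F-G}_p$ for all $F,G\in\sD([a,b])$.

\paragraph{Episodic MDP.}
The state and action sets $\cS$ and $\cA$ have sizes $S$ and $A$. Step
$h\in[H]$ has a known reward $r_h(s,a)\in[0,1]$ and an unknown transition PMF
$P_h(s,a)$. Episode $k\in[K]$ starts at an arbitrary state $s_1^k$, which may
depend on earlier episodes. The agent follows a policy $\pi^k$, so that
$a_h^k=\pi_h^k(s_h^k)$ and $s_{h+1}^k\sim P_h(s_h^k,a_h^k)$.

\paragraph{Dynamic programming with DRM.}
Given risk measures $\rho_1,\dots,\rho_{H-1}$, set $Q_H^\pi=Q_H^*=r_H$ and, for
$h<H$,
\[
Q_h^\pi(s,a)=r_h(s,a)+\rho_h\big(V_{h+1}^\pi,P_h(s,a)\big),\qquad
Q_h^*(s,a)=r_h(s,a)+\rho_h\big(V_{h+1}^*,P_h(s,a)\big).
\]
Here $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$ and $V_h^*(s)=\max_aQ_h^*(s,a)$ for all
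$h\in[H]$.

\paragraph{Regret.}
The quantity to be bounded is
$\Reg(K)\triangleq\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k)$.

\section{Algorithm}\label{sec:alg}
We work under the hypothesis of \citet{LL}.

\begin{assumption}\label{asp}
Each $\rho_h$ maps $\sD([a,b])$ into $[a,b]$ for all $a\le b$. For
$p\in\{1,\infty\}$, it has a $\norm{\cdot}_p$-Lipschitz constant $L_{p,h}$ on
$[0,H-h]$.
\end{assumption}

Written out for functions $U,V:\cS\to[0,H-h]$ and PMFs $P,P'$, the two
Lipschitz conditions give
\begin{align}
\abs{\rho_h(V,P)-\rho_h(V,P')}&\le L_{\infty,h}\max_x\abs{P(V\le x)-P'(V\le x)},
\label{eq:Linf}\\
\rho_h(V,P)-\rho_h(U,P)&\le L_{1,h}\int P(U\le x<V)\,dx=L_{1,h}\,P[V-U]
\qquad\text{if }U\le V.\label{eq:L1}
\end{align}
Taking $U=0$ and $V=1$ shows that $L_{1,h}\ge1$.

Let $N_h^k(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$.
Let $\hat P_h^k(s,a)$ be the empirical PMF of the states that followed these
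visits, or the uniform PMF if there were none. With $T=KH$ and
$\delta\in(0,1)$, put
\[
\iota\triangleq\log\frac{4SAT}{\delta},\qquad
\varepsilon_h^k(s,a)\triangleq\sqrt{\frac{\iota}{2(N_h^k(s,a)\vee1)}},\qquad
c_h^k(s,a)\triangleq2\sqrt S\,\varepsilon_h^k(s,a).
\]
In episode $k$, both algorithms start from $Q_H^k=r_H$ and compute $Q_h^k$
backwards in $h$, with $V_h^k(s)=\max_aQ_h^k(s,a)$. They then play a greedy
policy $\pi^k$. We omit the argument $(s,a)$ when it is fixed.

\subsection{\texttt{UCBVI-DRM}}
The first algorithm adds a bonus to the empirical value:
\begin{equation}\label{eq:ucb}
Q_h^k=\min\big\{H-h+1,\ r_h+\rho_h(V_{h+1}^k,\hat P_h^k)
+L_{\infty,h}\,\varepsilon_h^k\big\}.
\end{equation}

\begin{remark}
The truncation at $H-h+1$ is not printed in Algorithm~1 of \citet{LL}. Their
proof relies on it, because it applies the constants for $[0,H-h]$ to
$V_{h+1}^k$. It is explicit in the algorithm of \citet{xu}, which theirs
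generalizes. Remark~\ref{rem:untrunc} says what holds without it.
\end{remark}

\subsection{\texttt{OVI-DRM}}
The second algorithm modifies the empirical model. It picks a state $s^+$ that
maximizes $V_{h+1}^k$. It takes mass from the other states, in increasing order
of $V_{h+1}^k$, until $c_h^k/2$ has been taken or nothing is left, and gives
this mass to $s^+$. With $\tilde P_h^k$ the resulting PMF, it sets
\begin{equation}\label{eq:ovi}
Q_h^k=r_h+\rho_h(V_{h+1}^k,\tilde P_h^k).
\end{equation}
By construction, $\abs{\tilde P_h^k(B)-\hat P_h^k(B)}\le c_h^k/2$ for every
$B\subseteq\cS$, and
\begin{equation}\label{eq:om}
\tilde P_h^k(V_{h+1}^k\le x)=\big(\hat P_h^k(V_{h+1}^k\le x)-c_h^k/2\big)_+
\qquad\text{for }x<V_{h+1}^k(s^+).
\end{equation}

For either algorithm, backward induction with Assumption~\ref{asp} shows that
$V_{h+1}^k$, $V_{h+1}^*$ and $V_{h+1}^\pi$ take values in $[0,H-h]$.

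\section{Main Results}\label{sec:main}
\begin{theorem}[Worst-case regret upper bound]\label{thm}
Let $\delta\in(0,1)$ and let Assumption~\ref{asp} hold. On every MDP, each of
\textup{\texttt{UCBVI-DRM}} and \textup{\texttt{OVI-DRM}} satisfies, with
probability at least $1-\delta$,
\[
\Reg(K)\le4\iota\sum_{h=1}^{H-1}L_{\infty,h}\sqrt{\tilde L_{1,h-1}}
\cdot\sqrt{S^2AK}.
\]
\end{theorem}
Since $\tilde L_{1,h-1}\ge1$, Theorem~\ref{thm} implies \eqref{eq:LL}.

\paragraph{Comparisons and Discussions.}
Table~\ref{tab} lists the tools of the two proofs. The last step of the
original proof absorbs the Azuma--Hoeffding term by choosing
$L_{\infty,h}=(H-h)L_{1,h}$. Our proof has no such term, so it allows any valid
constants.

\begin{table}[ht]
\centering
\caption{Tools used in the two proofs}\label{tab}
\begin{tabular}{lll}
\toprule
Task & \citet{LL} & Section~\ref{sec:pf}\\
\midrule
Concentration & DKW inequality and an $\ell_1$ deviation bound
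 & Hoeffding's inequality\\
Recursion & coupling formula for the Wasserstein distance
 & difference of means\\
Summation & pigeonhole, Azuma--Hoeffding, absorption
 & Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

For CVaR at level $\alpha$ one has $L_{1,h}=1/\alpha$, so the factor
$\alpha^{-(h-1)}$ in \eqref{eq:LL} becomes $\alpha^{-(h-1)/2}$. For concave OCE,
Theorem~\ref{thm} gives with high probability the rate that \citet{xu} prove in
expectation, up to logarithmic factors. To our knowledge, the square root is
new for general Lipschitz DRMs. Our logarithmic factor is $\iota$, whereas the
calculation in the appendix of \citet{LL} has $\sqrt\iota$. The statement
\eqref{eq:LL} does not distinguish the two.

\section{Proof of Theorem~\ref{thm}}\label{sec:pf}
The regret is zero if $H=1$, so let $H\ge2$. Then $e^\iota\ge8$ and $\iota>2$.
Put
\[
w_h\triangleq L_{\infty,h}\sqrt{\tilde L_{1,h-1}},\qquad
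\eta\triangleq S\sqrt{\frac{\iota}{2K}}.
\]

\begin{fact}[\citealp{hoeffding}]\label{fct}
Let $\hat p$ be the average of $n$ independent Bernoulli$(p)$ variables and let
$y>0$. Each of $\hat p-p$ and $p-\hat p$ exceeds $\sqrt{y/(2n)}$ with
probability at most $e^{-y}$.
\end{fact}

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-3\delta/4$, for all $k\in[K]$, $h<H$ and $(s,a)$,
\begin{align}
\abs{\hat P_h^k(B)-P_h(B)}&\le c_h^k/2
&&\text{for every }B\subseteq\cS,\label{eq:G1}\\
\abs{\hat P_h^k(B)-P_h(B)}&\le\varepsilon_h^k+\eta
&&\text{for every }B\text{ of the form }\{V_{h+1}^*\le x\}.\label{eq:G2}
\end{align}
\end{lemma}
\begin{proof}
Fix $(h,s,a)$. Draw $K$ independent states from $P_h(s,a)$ in advance, and let
the $n$-th visit use the $n$-th draw. It suffices to prove the bounds for the
first $n$ draws, for each possible count $n\le K$. For $n=0$ the right sides
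exceed $1$.

Apply Fact~\ref{fct} with $y=S\iota$ to each $n\in[K]$ and each nonempty proper
subset $B$. One tail suffices, since the complement of $B$ supplies the other.
So \eqref{eq:G1} fails with probability at most
$K(2^S-2)e^{-S\iota}\le Ke^{-\iota}$.

If $n>K/S$, then $\sqrt{S\iota/(2n)}\le\eta$, so \eqref{eq:G1} implies
\eqref{eq:G2}. This leaves at most $K/S$ values of $n$ and at most $S$ nonempty
sets $\{V_{h+1}^*\le x\}$. By Fact~\ref{fct} with $y=\iota$, one of these cases
fails with probability at most $2Ke^{-\iota}$. Summing over $(h,s,a)$ gives at
most $3SAHKe^{-\iota}=3\delta/4$.
\end{proof}

\begin{lemma}[Comparison of values]\label{lem:cmp}
For all $U,V:\cS\to[0,H-h]$ and every PMF $P$,
\[
\rho_h(V,P)-\rho_h(U,P)\le\sqrt{L_{1,h}\,P\big[(V-U)_+^2\big]}.
\]
\end{lemma}
\begin{proof}
For $t>0$, the function $Y=U\vee(V-t)$ takes values in $[0,H-h]$ and satisfies
$V\le Y+t$. Hence $\rho_h(V,P)\le t+\rho_h(Y,P)$. Applying \eqref{eq:L1} to
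$U\le Y$, and then $(x-t)_+\le x_+^2/(4t)$, we get
\[
\rho_h(V,P)-\rho_h(U,P)\le t+L_{1,h}P\big[(V-U-t)_+\big]
\le t+\frac{L_{1,h}}{4t}P\big[(V-U)_+^2\big].
\]
Take the infimum over $t$.
\end{proof}

In Steps 1 and 2 we fix an episode $k$ for which \eqref{eq:G1} and
\eqref{eq:G2} hold. This condition depends only on the earlier episodes.

\paragraph{Step 1: establish approximate optimism.}
Let $g_h=\max_s(V_h^*-V_h^k)_+(s)$, so that $g_H=0$. Fix $h<H$ and $(s,a)$. For
\texttt{UCBVI-DRM}, use \eqref{eq:Linf} with \eqref{eq:G2}, and then
Lemma~\ref{lem:cmp}:
\begin{align*}
\rho_h(V_{h+1}^*,P_h)
&\le\rho_h(V_{h+1}^*,\hat P_h^k)+L_{\infty,h}(\varepsilon_h^k+\eta)\\
&\le\rho_h(V_{h+1}^k,\hat P_h^k)+L_{\infty,h}(\varepsilon_h^k+\eta)
+\sqrt{L_{1,h}}\,g_{h+1}.
\end{align*}
For \texttt{OVI-DRM}, \eqref{eq:om} and \eqref{eq:G1} give
$\tilde P_h^k(V_{h+1}^k\le x)\le P_h(V_{h+1}^k\le x)$ for all $x$. By
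Lemma~\ref{lem:cmp} and monotonicity,
\[
\rho_h(V_{h+1}^*,P_h)\le\rho_h(V_{h+1}^k,P_h)+\sqrt{L_{1,h}}\,g_{h+1}
\le\rho_h(V_{h+1}^k,\tilde P_h^k)+\sqrt{L_{1,h}}\,g_{h+1}.
\]
Since $Q_h^*\le H-h+1$, both cases give
$Q_h^*\le Q_h^k+L_{\infty,h}\eta+\sqrt{L_{1,h}}\,g_{h+1}$. Maximizing over
actions gives $g_h\le L_{\infty,h}\eta+\sqrt{L_{1,h}}\,g_{h+1}$, and therefore
\begin{equation}\label{eq:opt}
(V_1^*-V_1^k)(s_1^k)\le g_1\le\sum_{h=1}^{H-1}w_h\,\eta.
\end{equation}

\paragraph{Step 2: bound the overestimate.}
Both algorithms satisfy, for $h<H$ and every $(s,a)$,
\begin{equation}\label{eq:up}
Q_h^k\le r_h+\rho_h(V_{h+1}^k,P_h)+L_{\infty,h}\,c_h^k.
\end{equation}
This follows from \eqref{eq:Linf} and \eqref{eq:G1}. In \eqref{eq:ucb}, the
bonus and the cost of replacing $\hat P_h^k$ by $P_h$ are each at most
$L_{\infty,h}c_h^k/2$. In \eqref{eq:ovi}, $\tilde P_h^k$ and $P_h$ differ by at
most $c_h^k$ on every set.

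Let $\bE_k$ be the expectation over the trajectory of episode $k$, given the
earlier episodes, $s_1^k$ and $\pi^k$. Write $\norm{X}_{(k)}=\sqrt{\bE_kX^2}$,
and put
\[
D_h=(V_h^k-V_h^{\pi^k})_+(s_h^k),\qquad C_h^k=c_h^k(s_h^k,a_h^k).
\]
Since $\pi^k$ is greedy, $D_h=(Q_h^k-Q_h^{\pi^k})_+(s_h^k,a_h^k)$ and $D_H=0$.
By \eqref{eq:up} and Lemma~\ref{lem:cmp},
\[
D_h\le L_{\infty,h}C_h^k+\sqrt{L_{1,h}\,\bE_k\big[D_{h+1}^2\mid s_h^k\big]}.
\]
The triangle inequality gives
$\norm{D_h}_{(k)}\le L_{\infty,h}\norm{C_h^k}_{(k)}
+\sqrt{L_{1,h}}\,\norm{D_{h+1}}_{(k)}$. Since $s_1^k$ is given, it follows that
\begin{equation}\label{eq:over}
(V_1^k-V_1^{\pi^k})(s_1^k)\le\norm{D_1}_{(k)}
\le\sum_{h=1}^{H-1}w_h\norm{C_h^k}_{(k)}.
\end{equation}

\paragraph{Step 3: putting together.}
We bound $\sum_k\norm{C_h^k}_{(k)}$ without assuming the good event. Fix $h<H$
and define
\[
\Phi_k=\prod_{s,a}\big(N_h^k(s,a)+1\big),\qquad
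m_k=\bE_k\Big[\frac1{N_h^k(s_h^k,a_h^k)+2}\Big].
\]
Episode $k$ raises exactly one factor of $\Phi_k$, from $N+1$ to $N+2$, where
$N=N_h^k(s_h^k,a_h^k)$. Hence
\[
\bE_k[1/\Phi_{k+1}]=(1-m_k)/\Phi_k\le e^{-m_k}/\Phi_k.
\]
Since $\Phi_1=1$, iterating gives $\bE[e^{m_1+\dots+m_K}/\Phi_{K+1}]\le1$. By
Markov's inequality, with probability at least $1-e^{-\iota}$,
\[
\sum_{k=1}^Km_k\le\iota+\log\Phi_{K+1}\le\iota+SA\log(K+1)\le2SA\iota.
\]
From $1/(N\vee1)\le3/(N+2)$ we get $\norm{C_h^k}_{(k)}^2\le6S\iota\,m_k$. The
Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:count}
\sum_{k=1}^K\norm{C_h^k}_{(k)}\le\iota\sqrt{12S^2AK}.
\end{equation}

With probability at least $1-3\delta/4-He^{-\iota}\ge1-\delta$, the good event
holds and \eqref{eq:count} holds for every $h<H$. Adding \eqref{eq:opt} and
\eqref{eq:over} and summing over $k$, we then have
\[
\Reg(K)\le\sum_{h=1}^{H-1}w_h\Big(K\eta+\iota\sqrt{12S^2AK}\Big)
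\le4\iota\sum_{h=1}^{H-1}w_h\sqrt{S^2AK},
\]
because $K\eta\le\frac\iota2\sqrt{S^2K}$ and $\frac12+\sqrt{12}<4$. \qed

\begin{remark}
Translation invariance serves only to obtain the square root. Without it, take
$t=0$ in the proof of Lemma~\ref{lem:cmp} and use
$P[(V-U)_+]^2\le P[(V-U)_+^2]$. This gives the lemma with $L_{1,h}$ outside the
root, and Steps 1--3 then give \eqref{eq:LL}.
\end{remark}

\begin{remark}\label{rem:untrunc}
Truncation serves only to keep $V_{h+1}^k$ in an interval on which the
Lipschitz constants are valid. Without it, $V_{h+1}^k$ takes values in
$[0,M_h]$, where $M_h=H-h+\sqrt{\iota/2}\sum_{j=h+1}^{H-1}L_{\infty,j}$. The
same proof therefore covers the untruncated algorithm, with its bonus
unchanged, if the constants in the bound are enlarged to be valid on $[0,M_h]$.
By Appendix~\ref{app:trunc}, some enlargement is necessary.
\end{remark}

\section{Conclusions}\label{sec:con}
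The worst-case regret bound for Lipschitz DRMs follows from a union bound, a
comparison of ordered value functions and Markov's inequality for the product
of the visit counts. The argument also shows that the square-root dependence on
$\tilde L_{1,h-1}$ does not require concavity. We have not addressed the
gap-dependent bounds or the lower bounds of \citet{LL}, nor the factor
$\sqrt S$ between their worst-case upper and lower bounds.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms
for linear stochastic bandits. In \emph{NeurIPS}.

\bibitem[Azar et~al.(2017)]{azar}
Azar, M.~G., Osband, I., and Munos, R. (2017). Minimax regret bounds for
reinforcement learning. In \emph{ICML}.

\bibitem[Chen et~al.(2023)]{chen}
Chen, Y., Du, Y., Hu, P., Wang, S., Wu, D., and Huang, L. (2023). Provably
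efficient iterated CVaR reinforcement learning with function approximation and
human feedback. arXiv:2307.02842.

\bibitem[Dann et~al.(2017)]{dann}
Dann, C., Lattimore, T., and Brunskill, E. (2017). Unifying PAC and regret:
Uniform PAC bounds for episodic reinforcement learning. In \emph{NeurIPS}.

\bibitem[Dong et~al.(2019)]{dong}
Dong, S., Van~Roy, B., and Zhou, Z. (2019). Provably efficient reinforcement
learning with aggregated states. arXiv:1912.06366.

\bibitem[Du et~al.(2023)]{du}
Du, Y., Wang, S., and Huang, L. (2023). Provably efficient risk-sensitive
reinforcement learning: Iterated CVaR and worst path. In \emph{ICLR}.

\bibitem[F\"ollmer and Schied(2002)]{fs}
F\"ollmer, H. and Schied, A. (2002). Convex measures of risk and trading
constraints. \emph{Finance and Stochastics}, 6:429--447.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
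variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Lee and Oh(2025)]{lee}
Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with
quasi-optimism. In \emph{ICLR}.

\bibitem[Liang and Luo(2023)]{LL}
Liang, H. and Luo, Z.-Q. (2023). Regret bounds for risk-sensitive reinforcement
learning with Lipschitz dynamic risk measures. arXiv:2306.02399. Conference
version in \emph{AISTATS} 2024, PMLR 238:1774--1782.

\bibitem[Massart(1990)]{massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{Annals of Probability}, 18:1269--1283.

\bibitem[Ruszczy\'nski(2010)]{rusz}
Ruszczy\'nski, A. (2010). Risk-averse dynamic programming for Markov decision
processes. \emph{Mathematical Programming}, 125:235--261.

\bibitem[Ruszczy\'nski and Zhang(2026)]{rz}
Ruszczy\'nski, A. and Zhang, T. (2026). Reinforcement learning with Markov risk
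measures and multipattern risk approximation. arXiv:2605.00654.

\bibitem[Weissman et~al.(2003)]{weissman}
Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S., and Weinberger, M.~J.
(2003). Inequalities for the $L_1$ deviation of the empirical distribution.
Technical report, Hewlett-Packard Labs.

\bibitem[Xu et~al.(2023)]{xu}
Xu, W., Gao, X., and He, X. (2023). Regret bounds for Markov decision processes
with recursive optimized certainty equivalents. In \emph{ICML}, PMLR
202:38400--38427.
\end{thebibliography}

\appendix
\section{Necessity of Truncation}\label{app:trunc}
We show that the worst-case bound \eqref{eq:LL} is false if the minimum in
\eqref{eq:ucb} is removed. The reason is that the constants $L_{p,h}$ say
nothing about $\rho_h$ outside $[0,H-h]$, while the bonus of a rarely visited
state can lie far outside this interval.

\begin{proposition}
Let $S=A=2$, $H=4$ and $\delta=0.1$. There is a risk measure
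$\rho=\rho_1=\rho_2=\rho_3$ that is Lipschitz on every bounded interval,
satisfies Assumption~\ref{asp} with $L_{1,h}=1$ and $L_{\infty,h}=4-h$, and has
the following property. For every sufficiently large even $K$, there are an MDP
and a sequence of initial states on which untruncated
\textup{\texttt{UCBVI-DRM}} has $\Reg(K)\ge K/2-2880$ with probability at least
$1/(2e)>\delta$.
\end{proposition}

\paragraph{Step 1: the risk measure.}
We use a shortfall construction \citep{fs}. Let
\[
u(x)=x+\exp\big((x-3)_+^3\big)-1,\qquad \psi_F(m)=\int u(x-m)\,dF(x).
\]
The derivative $u'$ is nondecreasing and at least $1$. So $\psi_F'\le-1$, and
we may define $\rho(F)$ as the unique zero of $\psi_F$. This functional is
monotone and translation-invariant, and it maps $\sD([a,b])$ into $[a,b]$
because $u(0)=0$. For $F,G\in\sD([a,b])$ and $m=\rho(G)$, integration by parts
gives
\[
\abs{\rho(F)-\rho(G)}\le\abs{\psi_F(m)-\psi_G(m)}\le u'(b-a)\norm{F-G}_1
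\le(b-a)\,u'(b-a)\norm{F-G}_\infty.
\]
Since $u'=1$ on $[0,3]$, the constants are as stated.

\paragraph{Step 2: the MDP.}
Let $\cS=\cA=\{0,1\}$. At step 1, state $0$ leads to state $0$, and action $a$
in state $1$ leads to state $a$. At step 2, state $0$ leads to state $1$ with
probability $1/K$, under either action. All remaining transitions lead to state
$0$. The only nonzero reward is $r_1(1,1)=1$. The first $K/2$ episodes start in
state $0$ and the others in state $1$. Thus each episode in the second half
that begins with action $0$ has regret $1$.

Generate the random transition by one coin of bias $1/K$ per episode. With
probability $\frac12(1-1/K)^{K-1}\ge1/(2e)$, exactly one coin succeeds and it
belongs to the first half. We work on this event.

\paragraph{Step 3: the regret.}
Let $k>K/2$ and $\beta=\sqrt{\iota/2}$. State $1$ has been visited once at step
3, so $V_3^k(1)=\beta$. Some action $a$ has $\hat P_2^k(0,a)(\{1\})\ge1/K$. Let
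$F=(V_3^k,\hat P_2^k(0,a))$. Using $V_3^k\ge0$ and $K\le e^{2\beta^2}$, we get
\[
\psi_F(\beta/2)\ge e^{-2\beta^2}u(\beta/2)-\beta/2>0
\]
for large $K$, because $\log u(\beta/2)$ grows like $\beta^3/8$. Hence
$V_2^k(0)\ge\beta/2$. It follows that $Q_1^k(1,0)\ge\beta/2$: either this pair
has been tried and its empirical transition is exact, or its bonus is $3\beta$.

Suppose episode $k$ begins with action $1$. Its states at steps $1,2,3$ are
then $1,1,0$, and all its transitions are deterministic. If the three counts
$N_h^k(s_h^k,a_h^k)$ with $h\le3$ were all at least $576=24^2$, then for
$\beta>4$ we would have
\[
Q_1^k(1,1)\le1+(3+2+1)\beta/24<\beta/2\le Q_1^k(1,0),
\]
contradicting the greedy choice. So every such episode increases a count that
is below $576$. Only five triples $(h,s,a)$ can be involved, so there are at
most $5\cdot576=2880$ such episodes. All other episodes in the second half have
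regret $1$. \qed

\end{document}
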